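# Lognormal firing rates under multiplicative Hebbian learning in dense random networks: saturation or divergence in finite time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**: Koulakov, Hromadka and Zador proposed a multiplicative Hebbian rule to explain the lognormal distributions of cortical firing rates and synaptic weights. Their analysis assumes that learning comes to rest. Here we ask whether it does, and how broad a distribution it can maintain. We solve the noise-free rule for a dense random excitatory network with equal initial weights. We take the limit of many neurons, with the learning exponents approaching their critical value as the inverse square root of the network size. The log-rates converge to a Gaussian process whose covariance obeys a damped Liouville equation, for as long as that equation has a solution. One parameter, $\kappa$, decides the outcome. If $\kappa\ge\sqrt e$, the limiting distributions saturate, and for a positive presynaptic exponent their logarithmic widths stay below one. If $\kappa<\sqrt e$, the widths diverge at a finite time, and the log-rates become uncorrelated with their earlier values. For $\kappa=0$ the solution is explicit.

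## Introduction

Spontaneous firing rates in cortex are spread over orders of magnitude, and so are synaptic strengths. Both are approximately lognormal (Song et al., 2005; Hromadka et al., 2008). We call the standard deviation of the natural logarithm the *width* of such a distribution. The measured widths are about one.

Koulakov et al. (2009) suggested that both distributions come from a single feedback loop. The rates form the principal eigenvector of the weight matrix, and each synapse grows as a product of powers of the postsynaptic rate, its own strength, and the presynaptic rate. The respective exponents are $\alpha$, $\beta$ and $\gamma$. They argued that an equilibrium of this loop amplifies small differences in input into a lognormal distribution, whose width grows without bound as $\alpha+\beta$ approaches one. They supported this argument with simulations of 200 neurons.

An equilibrium argument does not tell us where learning actually goes. Dynamical mean-field theory is the usual tool for that purpose (Sompolinsky et al., 1988), and it has been applied heuristically to a related model of learning in games (Galla and Farmer, 2013; Sanders et al., 2018). The rigorous versions known to us do not cover this rule. They concern a fixed matrix with polynomial or Lipschitz nonlinearities (Bayati et al., 2015; Celentano et al., 2021; Han, 2024). Here every synapse evolves, the rates are defined implicitly, and the feedback is exponential.

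We answer two questions in the large-network limit. First, what is the distribution of rates *during* learning? We prove that it is lognormal up to a possible divergence time, and we find the joint distribution across times. Second, can the rule maintain a distribution of any width? Starting from equal weights, it cannot. The width either stays below an explicit ceiling or diverges in finite time, and divergence sets in while $\alpha+\beta$ is still below one.

## Methods

### The network and the learning rule

There are $N$ excitatory neurons. The entries $C_{ij}$ of the adjacency matrix, including the diagonal, are independent. Each equals 1 with a fixed probability $s\in(0,1)$ and 0 otherwise. Absent synapses have weight zero. Existing synapses follow the rule of Koulakov et al.,

$$\dot W_{ij}=\varepsilon_1 f_i^\alpha W_{ij}^\beta f_j^\gamma-\varepsilon_2W_{ij},\qquad W(0)=C. \tag{1}$$

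At each moment the rates are the positive solution of

$$Wf=\lambda f,\qquad \sum_i\ln f_i=0. \tag{2}$$

The initial condition and the normalization of $f$ are those used in their simulations.

The coefficients $\varepsilon_1>0$ and $\varepsilon_2$ affect only the clock and a common factor in the weights. To see this, put $b=1-\beta$ and let $\dot m=b\varepsilon_1-b\varepsilon_2m$ with $m(0)=1$. Then $U_{ij}=W_{ij}^b/m$ satisfies

$$\dot U_{ij}=(b\varepsilon_1/m)(f_i^\alpha f_j^\gamma-U_{ij}).$$

This also covers continuous homeostatic rescaling of all weights, which amounts to a time-dependent $\varepsilon_2$.

### The large-network limit

We fix $\beta<1$ and $\gamma>\beta-1$, and define

$$c=\frac{\gamma}{1-\beta},\qquad q=1+c,\qquad \eta=\sqrt{\frac{1-s}{sN}},\qquad \kappa=\frac{1-\alpha-\beta}{(1-\beta+\gamma)\,\eta}. \tag{3}$$

Here $\eta$ is the coefficient of variation of the number of inputs to a neuron. We let $N\to\infty$ and adjust $\alpha$ so that $\kappa$ is a fixed real number. For $\kappa>0$ this is the regime in which the equilibrium argument of Koulakov et al. predicts a width of order one.

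We set the clock by taking $\varepsilon_1=\varepsilon_2=1/(bq\eta)$. One unit of time therefore contains of order $\sqrt N$ synaptic decay times.

### The covariance equation

Our results are expressed through the solution of

$$K(t,u)=\int_0^t\!\!\int_0^u e^{-\kappa(t-t')-\kappa(u-u')}\,e^{K(t',u')}\,du'\,dt'. \tag{4}$$

Equivalently,

$$(\partial_t+\kappa)(\partial_u+\kappa)K=e^K,\qquad K(t,0)=K(0,u)=0.$$

For $\kappa=0$ this is Liouville's equation. Let $T_*\in(0,\infty]$ be the supremum of the times $T$ for which (4) has a continuous solution on $[0,T]^2$. We write $k(t)=K(t,t)$, and we let $H$ be the centered Gaussian process on $[0,T_*)$ with covariance $K$.

## Results

The assumptions in Methods apply throughout. Both theorems are proved in the Supplementary material.

### Rates and weights are lognormal at every time before $T_*$

**Theorem 1.** *Fix $T<T_*$. With probability tending to one, equations (1) and (2) have a solution on $[0,T]$. For any $t_1,\dots,t_n\in[0,T]$ and any continuous function $\Psi$ of at most exponential growth,*

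$$\frac1N\sum_i\Psi\big(q\ln f_i(t_1),\dots,q\ln f_i(t_n)\big)\longrightarrow \mathbb E\,\Psi\big(H(t_1),\dots,H(t_n)\big).$$

*Uniformly over existing synapses and $t\le T$,*

$$\ln W_{ij}-\ln f_i-c\ln f_j\longrightarrow0.$$

*At time $t$, the empirical distributions of the rates and of the non-zero weights converge weakly to lognormal distributions with widths*

$$\sigma_f(t)=\frac{\sqrt{k(t)}}{1+c},\qquad \sigma_W(t)=\sqrt{1+c^2}\;\sigma_f(t). \tag{5}$$

*All limits hold in probability.*

Thus neither the two lognormal distributions nor the "plaid" product structure of the weights requires equilibrium.

### The width either saturates or diverges in finite time

**Theorem 2.**

*(i) If $\kappa\ge\sqrt e$, then $T_*=\infty$, and $k(t)$ increases to the smallest root $k_\infty$ of $\kappa^2k=e^k$. This root is at most 1, with equality only at $\kappa=\sqrt e$.*

*(ii) If $\kappa<\sqrt e$, then $T_*<\infty$. As $t\uparrow T_*$,*

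$$K(t,u)=2\ln\frac1{T_*-t}+O\Big(\ln\ln\frac1{T_*-t}\Big)\quad\text{uniformly for }t\le u<T_*. \tag{6}$$

*For each fixed $t<T_*$, $K(t,u)$ stays bounded as $u\uparrow T_*$.*

*(iii) If $\kappa=0$, that is, if $\alpha+\beta=1$, then $T_*=\sqrt2$ and*

$$K(t,u)=-2\ln\Big(1-\frac{tu}2\Big),\qquad H(t)\overset{d}{=}\sum_{n\ge1}\sqrt{\frac2n}\;\xi_n\Big(\frac t{\sqrt2}\Big)^n, \tag{7}$$

*where the $\xi_n$ are independent standard normal variables.*

The condition $\alpha+\beta<1$ means only that $\kappa>0$. It therefore does not prevent runaway learning.

### A maintained distribution has a limited width

Whenever the limiting widths remain bounded, equation (5) and Theorem 2 give

$$\sigma_f\le\frac1{1+c},\qquad \sigma_W\le\frac{\sqrt{1+c^2}}{1+c}. \tag{8}$$

Both bounds are approached at $\kappa=\sqrt e$. Both are below one if $\gamma>0$, that is, if presynaptic activity promotes synaptic growth. For such a rule, *a limiting distribution that reaches width one goes on to diverge in finite time.*

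Koulakov et al. used $\beta=0.4$ and $\gamma=0.45$ in their excitatory network. The ceilings (8) are then $4/7\approx0.57$ for rates and $5/7\approx0.71$ for weights. Their other parameters, $\alpha=0.4$, $s=0.2$ and $N=200$, give $\kappa\approx1.35$, which is below $\sqrt e\approx1.65$. A limit theorem cannot decide the fate of a particular simulation with 200 neurons. It does place large networks with the same $\kappa$ on the runaway side.

### Runaway learning does not preserve an early advantage

For $\kappa<\sqrt e$, activity concentrates on a shrinking fraction of the neurons. By Theorem 1 and equation (6), the participation ratio $(\sum_i f_i)^2/(N\sum_i f_i^2)$ converges to

$$e^{-k(t)/q^2}=(T_*-t)^{2/q^2+o(1)}\qquad(t\uparrow T_*).$$

One might expect the neurons that lead early to keep their lead. However, for every fixed $t\in(0,T_*)$, Theorem 2(ii) gives

$$\operatorname{Corr}\big(H(t),H(u)\big)=\frac{K(t,u)}{\sqrt{k(t)k(u)}}\longrightarrow0\qquad(u\uparrow T_*).$$

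Since $H$ is Gaussian, a neuron's percentile rank close to $T_*$ becomes independent of its rank at time $t$. To leading order, (6) is the covariance of Brownian motion in the variable $\ln[1/(T_*-t)]$. A deterministic rule thus makes the rates resemble multiplicative random walks.

## Discussion

### Relation to earlier work

The proof reduces the synaptic dynamics, up to small errors, to a replicator equation with memory loss. Galla and Farmer (2013) and Sanders et al. (2018) studied such equations with Gaussian payoffs by non-rigorous generating-functional methods. For two players with uncorrelated payoffs, Sanders et al. found a lognormal fixed point and the stability boundary $\sqrt e$. Their effective process also leads formally to (4). Koulakov et al. wrote an implicit equation of the same type as $\kappa^2k=e^k$ for the equilibrium variance (Supplement 1, Section 9, of the arXiv version).

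The stationary equation and its threshold are therefore anticipated by this work. To our knowledge, the convergence theorem for the full synaptic rule is new, as are the finite-time divergence, the asymptotics (6), and the explicit description (7) of learning.

### Other possibilities

We take $N\to\infty$ before letting $t$ approach $T_*$ or infinity. The theorems do not describe times beyond $T_*$, or infinite time at fixed $N$. They also do not exclude broader equilibria reached from other initial conditions.

Inhibition, noise, bounds on synaptic strength, or stronger variation in the number of inputs could change the ceiling. Lognormal rates can also arise without plasticity, through an expansive input-output relation in a balanced network (Roxin et al., 2011).

### Conclusions

In the limit studied here, the multiplicative Hebbian rule produces exactly the lognormal shape for which it was proposed. With a positive presynaptic exponent, however, a width of one is only a transient. Maintaining it requires an ingredient outside this setting.

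# Supplementary material

## Proofs of the two theorems

### 1. Introduction

Section 2 proves Theorem 2. The remaining sections prove Theorem 1. The main difficulty is to exclude a few exceptional neurons that could take over the network through the exponential feedback.

Section 3 rewrites the learning rule. Section 4 shows that the adjacency matrix acts tamely on any vector that can be computed from relatively few bits about each row. Section 5 shows that the learning trajectory can be computed in this way. Section 6 constructs discrete approximations with Gaussian limits, and Section 7 compares them with the trajectory.

**Notation.** Products and functions of vectors are taken entrywise. We write

$$\langle x\rangle=\frac1N\sum_ix_i,\qquad \|x\|_p=\langle|x|^p\rangle^{1/p},\qquad \|x\|=\|x\|_2,$$

$$\Pi x=x-\langle x\rangle\mathbf 1,\qquad Y(x)=e^x/\langle e^x\rangle.$$

For matrices, $\|\cdot\|$ is the operator norm. The letter $A$ denotes constants that may depend on the fixed parameters and on $T$. We put $\Lambda=(\ln N)^{2/3}$, and $L$ denotes deterministic quantities of the form $e^{A\Lambda}=N^{o(1)}$. Both $A$ and $L$ may change from line to line, and $N$ is always large.

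We use two elementary estimates. If $|x|,|x'|\le Z$ entrywise, then $\langle e^x\rangle,\langle e^{x'}\rangle\ge1/\|e^Z\|$, and so

$$\|Y(x)\|\le\|e^Z\|^2,\qquad \|Y(x)-Y(x')\|\le2\|e^Z\|^3\,\|e^Z(x-x')\|. \tag{S1}$$

If $\|x'\|_\infty\le1$, the identity $Y(x+x')=Y(x)e^{x'}/\langle Y(x)e^{x'}\rangle$ gives

$$\|Y(x+x')-Y(x)\|\le A\,\|Y(x)\|\,\|Y(x)\,x'\|. \tag{S2}$$

### 2. Solution of the covariance equation

Replace $e^K$ in (4) by $e^{\min(K,n)}$. Picard iteration from zero then gives a unique global continuous solution. It is non-negative, symmetric, and non-decreasing in each variable. Monotonicity is seen by taking $t-t'$ and $u-u'$ as integration variables.

This function solves (4) on every rectangle $[0,t]\times[0,u]$ on which it is at most $n$. Hence $T_*>0$, the solution of (4) is unique and has the same properties, and $k(t)\uparrow\infty$ if $T_*<\infty$. On $[0,T_*)^2$ the untruncated Picard iterates increase to $K$. They are positive semidefinite by the Schur product theorem, so $K$ is a covariance.

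**Saturation.** Suppose that $\kappa>0$ and $k$ is bounded. By monotone convergence in (4), its limit solves $\kappa^2k=e^k$. This equation has a root exactly when $\kappa^2\ge\min_{k>0}e^k/k=e$. In that case the smallest root $k_\infty\le1$ bounds all Picard iterates. This proves (i).

**Divergence.** Let $\kappa<\sqrt e$. Then $k$ is unbounded, by the preceding paragraph if $\kappa>0$, and because $k(t)\ge t^2$ if $\kappa\le0$. For $0<\rho\le1$ and $t+\rho<T_*$, restricting the integral in (4) to $[t,t+\rho]^2$ gives

$$k(t+\rho)\ge e^{-2|\kappa|}\rho^2e^{k(t)}.$$

Once $k$ is large, it therefore increases by one within time $A\sqrt k\,e^{-k/2}$. Summing these times shows that $T_*<\infty$ and that

$$T_*-t\le A\sqrt{k(t)}\,e^{-k(t)/2}$$

for $t$ near $T_*$.

For the opposite bound, let $\mathsf y(t)=e^{H(t)-k(t)/2}$, and solve $\dot{\mathsf v}=-\kappa\mathsf v+\mathsf y$, $\mathsf v(0)=0$, in $L^2$. Since $\mathbb E\,\mathsf y(t)\mathsf y(u)=e^{K(t,u)}$, equation (4) gives $\mathbb E\,\mathsf v(t)^2=k(t)$. By the Cauchy–Schwarz inequality,

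$$\dot k\le2|\kappa|k+2\sqrt k\,e^{k/2}.$$

An increase by one thus takes time at least $e^{-k/2}/(A\sqrt k)$. The two bounds prove (6) for $u=t$.

**Unequal times.** We compare the two partial derivatives of $K$, a device familiar from nonlinear wave equations (Caffarelli and Friedman, 1986).

Choose $t_0\in(0,T_*)$ with $t_0T_*e^{2|\kappa|T_*+1}\le1$. Truncation at $n=1$ shows that $K\le1$ on the two strips where $\min(t,u)\le t_0$. By (4), the first derivatives of $K$ are bounded there. Differentiating (4), with $t-t'$ as the integration variable, gives

$$\partial_tK(t,u)=e^{-\kappa t}\int_0^ue^{-\kappa x}dx+\int_0^t\!\!\int_0^ue^{-\kappa(t-t'+u-u')}\,(e^K\partial_tK)(t',u')\,du'\,dt'.$$

The symmetric equation holds for $\partial_uK$. Absorb the integrals over the strips, which are bounded and non-negative, into the source terms. On $[t_0,T_*)^2$ the two derivatives then solve linear Volterra equations with the same positive kernel. Both sources lie between two positive constants. The Neumann series therefore gives $\partial_uK\le A\,\partial_tK$.

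It follows that $K$ is non-decreasing in the direction $(A,-1)$. Moving in this direction from $(t,u)$ to the diagonal, we obtain, for $t_0\le t\le u<T_*$,

$$k(t)\le K(t,u)\le k\Big(\frac{t+Au}{1+A}\Big)\le k\Big(T_*-\frac{T_*-t}{1+A}\Big).$$

Together with monotonicity in $t$, this proves (ii). Part (iii) follows by substituting (7) into (4) and expanding the logarithm. ∎

### 3. Reduction of the learning rule

Let $X_{ij}=(C_{ij}-s)/\sqrt{s(1-s)}$ and $J=X/\sqrt N$. Then

$$\frac{Cx}{sN}=\langle x\rangle\mathbf 1+\eta Jx. \tag{S3}$$

Let $\mathcal G$ be the event that

$$\|J\|\le A,\qquad \|J\mathbf 1\|_\infty\le A\sqrt{\ln N},\qquad \min_{i,j}(C^2)_{ij}\ge s^2N/2.$$

For a suitable $A$ its probability tends to one, by Hoeffding's inequality and the norm bound for matrices with independent bounded centered entries (Vershynin, 2018, Theorem 4.4.5). In this section we work on $\mathcal G$. There $C$ is irreducible, and $\|Jx\|_\infty\le A\sqrt N\|x\|$.

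**New variables.** Put $a=\alpha/b=1-\kappa q\eta$. Define $h$, $z=\dot h$ and $r$ by

$$\ln f=\frac hq+\eta z,\qquad h(0)=0,\qquad \ln W_{ij}=\frac{ah_i+ch_j}q+r_{ij}. \tag{S4}$$

Then $\langle h\rangle=\langle z\rangle=0$. With $G(x)=(e^{bx}-1-bx)/b$, equation (1) becomes

$$q\eta\,\dot r_{ij}=-r_{ij}+G\big(\eta(az_i+cz_j)-r_{ij}\big),\qquad r_{ij}(0)=0. \tag{S5}$$

Set

$$y=Y(h+\eta z),\qquad S_i=\frac1{sN}\sum_jC_{ij}\,y_j\,e^{r_{ij}},\qquad F_i[z]=-\kappa h_i+\eta^{-1}\ln S_i.$$

Equation (2) becomes

$$F_i[z]=z_i+\eta^{-1}\ln\frac{\lambda}{sN\langle e^{h+\eta z}\rangle},\qquad\text{so that}\qquad z=\Pi F[z]. \tag{S6}$$

Call a measurable path $z$ on an initial part of $[0,T]$ *admissible* if $\|z(t)\|_\infty\le\Lambda$ throughout. Any such path determines $h=\int_0^tz$, then $r$ through (S5), and then $F[z]$. Computing $F_i[z]$ requires only row $i$ of $C$.

Since $G(x)=O(x^2)$ near zero, a continuity argument in (S5) gives $|r_{ij}|\le A\eta^2\Lambda^2$ for admissible paths. Moreover $1/L\le y_i,S_i\le L$, and

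$$S_i=1+\eta(Jy)_i+R_i,\qquad R_i=\frac1{sN}\sum_jC_{ij}y_j(e^{r_{ij}}-1),\qquad |R_i|\le\eta^2L. \tag{S7}$$

**The initial state.** At $t=0$, let $\hat f=f/\langle f\rangle$ and $\ell=\lambda/(sN)$. Since $\lambda$ lies between the extreme row sums, $\ell=1+o(1)$. By (S3), $\ell\hat f=\mathbf 1+\eta J\hat f$. This gives $\|\hat f\|\le2$ and $\hat f-\mathbf 1=\ell^{-1}\eta\,\Pi J\hat f$.

Hence $\|\hat f-\mathbf 1\|\le A\eta$, and so $\|J\hat f\|_\infty\le\|J\mathbf 1\|_\infty+A$. Therefore

$$\|z(0)\|_\infty\le A\sqrt{\ln N}. \tag{S8}$$

Let $\theta$ be the supremum of the times $t\le T$ up to which the solution exists and is admissible. Before $\theta$ the log-weights stay bounded, so the solution extends beyond $\theta$. Either $\theta=T$ or $\|z(\theta)\|_\infty=\Lambda$.

**The approximate equation.** Let $t\le\theta$. By (S6), the numbers $\ln S_i$ differ from one another by at most $A\eta\Lambda$. At least one index satisfies $|(Jy)_i|\le\|Jy\|\le L$. Equation (S7) then gives $|S_i-1|\le\eta L$ for that index, and hence for all indices. Consequently

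$$\ln S_i=\eta(Jy)_i+O(\eta^2L),\qquad \|z+\kappa h-\Pi Jy\|_\infty\le\eta L.$$

Define $v$ by

$$\dot v=-\kappa v+y,\qquad v(0)=0. \tag{S9}$$

Integrating the last estimate gives the first bound below. The second follows from admissibility and the definition of $y$. For $t,u\le\theta$,

$$\|h-\Pi Jv\|_\infty+\|z-\Pi J\dot v\|_\infty\le\eta L,\qquad \|\dot v(t)-\dot v(u)\|_\infty\le L(|t-u|+\eta). \tag{S10}$$

### 4. Vectors computed from few bits per row

We borrow the notion of a *protocol* from communication complexity (Kushilevitz and Nisan, 1997). The rows $X_1,\dots,X_N$ announce messages in a fixed order and with fixed lengths. Each message is a function of the announcing row and of the earlier messages.

The *cost* $B$ is an upper bound on the number of bits announced by each row. The list $\mathcal T$ of messages is the *transcript*. An object is *public* if it is a function of $\mathcal T$.

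Let $\mu$ be the law of one row. By induction on the messages, the matrices producing a given transcript form a product set $\Omega_1\times\dots\times\Omega_N$. The rows are therefore independent given $\mathcal T$, and a message from row $i$ changes only $\Omega_i$.

If all other rows are fixed, at most $2^B$ transcripts can occur, and their sets $\Omega_i$ partition the values of $X_i$. Consequently

$$\mathbb E\,\mu(\Omega_i)^{-1}\le2^B,\qquad \mathbb P\big(\mu(\Omega_i)<4^{-B}\big)\le2^{-B}. \tag{S11}$$

**Lemma 1.** *Let the vector $w$ be public in a protocol of cost $B$.*

*(a) For each $i$ and $x>0$,*
$$\mathbb P\big(|(Jw)_i|>x\|w\|\big)\le2^{B+1}e^{-2s(1-s)x^2}.$$

*(b) If $\Psi$ is a public function of one row and $|\Psi|\le1$, then*
$$\mathbb E\Big|\frac1N\sum_i\Psi(X_i)-\int\Psi\,d\mu\Big|\le\frac{2^{B/2}+1}{\sqrt N}.$$

*(c) If $B\le N^{0.4}$, then $\|Jw\|_4\le A\|w\|$ with probability $1-O(N^{-10})$.*

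*(d) Suppose that $B\le N^{0.55}$, and that $d\in[0,N^{0.1}]^N$ is public after an initial part of cost at most $N^{0.4}$. Then, with probability $1-O(N^{-10})$,*
$$\langle d\,(Jw)^2\rangle\le A(1+\|d\|)\|w\|^2.$$

*Proof.* (a) Fix the other rows, and apply Hoeffding's inequality to each of the at most $2^B$ possible vectors $w$.

(b) Let $\rho_i=1_{\Omega_i}/\mu(\Omega_i)$. For $i\ne j$, conditional independence gives

$$\mathbb E\int\rho_i\rho_j\,d\mu=\sum_x\frac{\mathbb P(X_i=X_j=x)}{\mu(x)}=1.$$

The functions $\rho_i-1$ are thus orthogonal on average. By (S11),

$$\mathbb E\Big\|\frac1N\sum_i(\rho_i-1)\Big\|_{L^2(\mu)}^2\le\frac{2^B}N.$$

By the Cauchy–Schwarz inequality, this controls the difference between $\int\Psi\,d\mu$ and the conditional mean of the empirical average. The conditional variance of that average is at most $1/N$.

(c, d) We adapt the proof of the matrix Chernoff bound (Tropp, 2012), using two published results.

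- For a symmetric matrix $M$, the map $Q\mapsto\operatorname{tr}\exp(M+\ln Q)$ is concave on positive definite matrices (Lieb, 1973, Theorem 6).
- A polynomial $\Psi$ of degree at most $n$ in one row satisfies $\|\Psi\|_{L^p(\mu)}\le(Ap)^{n/2}\|\Psi\|_{L^2(\mu)}$ for $p\ge2$, where $A$ depends only on $s$ (O'Donnell, 2014, Theorem 10.21).

The second result with $p=2B$, together with Hölder's inequality, gives for $n=1,2$

$$\mathbb E[\Psi(X_i)^2\mid\mathcal T]\le AB^n\|\Psi\|_{L^2(\mu)}^2\qquad\text{whenever }\mu(\Omega_i)\ge4^{-B}. \tag{S12}$$

Let $\mathcal T_0$ be an initial part of the transcript. Let $D_i$ be a positive semidefinite matrix determined by $X_i$ and $\mathcal T_0$, with a common dimension at most $N^2$. At each later stage, let $Q_i$ be the conditional expectation of $D_i$ given the messages so far.

Each message changes only one $Q_i$, by an increment of conditional mean zero. By Lieb's theorem, $\operatorname{tr}\exp\sum_i\ln(I+Q_i)$ is a supermartingale. We have $\ln(I+Q)\preceq Q$, and also $\ln(I+Q)\succeq Q/2$ when $\|Q\|\le1$. By Markov's inequality, outside an event of probability $N^{-10}$,

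$$\Big\|\sum_i\mathbb E[D_i\mid\mathcal T]\Big\|\le2\Big\|\sum_i\mathbb E[D_i\mid\mathcal T_0]\Big\|+24\ln N, \tag{S13}$$

provided that $\|\mathbb E[D_i\mid\mathcal T]\|\le1$ for all $i$.

First consider any protocol of cost $2N^{0.4}$. Let $\Phi(X_i)$ list the multilinear monomials of degree at most two in $X_i$, which are orthonormal under $\mu$. Take $\mathcal T_0$ empty and

$$D_i=N^{-0.9}\,\Phi(X_i)\Phi(X_i)^{\mathsf T}.$$

By (S11) and (S12), the proviso holds with probability $1-O(N^{-10})$. Equation (S13) then gives $\|\sum_i\mathbb E[\Phi(X_i)\Phi(X_i)^{\mathsf T}\mid\mathcal T]\|\le3N$. For a Euclidean unit vector $x$, the polynomial $(X_i\cdot x)^2$ has degree two and $L^2(\mu)$ norm at most $A$. Hence

$$\sum_i\mathbb E[(X_i\cdot x)^4\mid\mathcal T]\le AN\qquad\text{for all unit }x\text{ simultaneously}. \tag{S14}$$

Next consider the setting of (d), allowing cost $2N^{0.55}$. Let $\mathcal T_0$ be the stated initial part, and take $D_i=N^{-0.9}d_iX_iX_i^{\mathsf T}$. The proviso again holds with probability $1-O(N^{-10})$, by (S11) and (S12) with $n=1$. Apply (S14) to $\mathcal T_0$, and use the Cauchy–Schwarz inequality on the right of (S13). This gives

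$$\sum_id_i\,\mathbb E[(X_i\cdot x)^2\mid\mathcal T]\le AN(1+\|d\|)\qquad\text{for all unit }x\text{ simultaneously}. \tag{S15}$$

To pass from conditional means to actual values, we may assume $w\ne0$. Append a round in which row $i$ announces $\lfloor(Jw)_i/\|w\|\rfloor$. This costs $O(\ln N)$ bits. For the extended transcript and $p=2,4$,

$$|(Jw)_i|^p\le2^p\big(\|w\|^p+\mathbb E[\,|(Jw)_i|^p\mid\mathcal T\,]\big).$$

Equations (S14) and (S15), applied to the extended protocol, now give (c) and (d). ∎

### 5. The learning trajectory can be computed from few bits

**Lemma 2.** *On $\mathcal G$, each $z_i$ is $N^2$-Lipschitz on $[0,\theta]$. For each deterministic $\tau\in[N^{-3},T]$, there is a protocol of cost $N^{0.54}$ with a public continuous path $\tilde y$ such that*

$$\sup_{t\le\tau}\|y(t)-\tilde y(t)\|_\infty\le N^{-2}\qquad\text{on }\mathcal G\cap\{\theta\ge\tau\}.$$

*Proof.* **Analyticity.** Fix $t_0\le\theta$, and form the stochastic matrix $P_{ij}=W_{ij}f_j/(\lambda f_i)$ at that time. We have $P_{ij}\ge C_{ij}/(LN)$, and hence $(P^2)_{ij}\ge1/(LN)$. Thus $P^2$ contracts $\max_ix_i-\min_ix_i$ by a factor $1-1/L$. It follows that

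$$(x,\ell)\mapsto(I-P)x+\ell\mathbf 1,\qquad\langle x\rangle=0,$$

has an inverse bounded by some $L_0=e^{A\Lambda}$ in the maximum norm.

Change $\ln W_{ij}$ by a small complex number $w_{ij}$. The corresponding changes $x$ in $\ln f$ and $\ell$ in $\ln\lambda$ must satisfy

$$x_i+\ell=\ln\sum_jP_{ij}e^{w_{ij}+x_j}.$$

The right side equals $(Px)_i$ plus a remainder of size $O(\|w\|_\infty+\|x\|_\infty^2)$. Here $\|w\|_\infty=\max_{ij}|w_{ij}|$. The Lipschitz constant of the remainder in $x$ is $O(\|w\|_\infty+\|x\|_\infty)$.

The contraction principle therefore gives an analytic solution of size $O(L_0\|w\|_\infty)$ when $\|w\|_\infty\le1/(AL_0^2)$. For real $w$ it yields a positive eigenvector, so it agrees with (2).

The differential equations for $(\ln W,h)$ thus have analytic right sides of size $O(1/\eta)$ on a complex maximum-norm ball of radius $1/L$. By Cauchy's existence theorem, the solution extends to a disc $|t-t_0|\le\rho$ with $\rho=\eta/L$. On this disc $\ln W$, $\ln f$, $\ln\lambda$ and $h$ change by $o(1)$. By (S4) and (S6), $z_i$ and $F_i[z]$ are analytic and bounded by $N$ there. In particular $|\dot z_i(t_0)|\le N/\rho\le N^2$.

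**A codebook.** Put $n=\lceil N^{0.01}\rceil$. Divide $[0,\tau]$ into at most $L/\eta$ intervals of length at most $\rho/2$. A *codeword* is a function that, on each interval with left endpoint $t_0$, is a polynomial of degree at most $n$ in $(t-t_0)/\rho$, with coefficients in $2^{-n}\mathbb Z\cap[-N,N]$.

A codeword takes $N^{0.52+o(1)}$ bits to specify. By Taylor expansion, each $F_i[z]$ for the true solution is uniformly within $2N2^{-n}$ of a codeword.

**Contraction.** Let $\omega=N^{0.005}$ and

$$\|z\|_*^2=\int_0^\tau e^{-2\omega t}\|z(t)\|^2\,dt.$$

Write $\Delta$ for the difference between quantities belonging to two admissible paths. Then

$$\|\Delta h\|_*\le\omega^{-1}\|\Delta z\|_*,\qquad \|\Delta y\|\le L(\|\Delta h\|+\eta\|\Delta z\|).$$

In (S5) we have $|G'|\le A\eta\Lambda$, so

$$|\Delta r_{ij}(t)|\le\eta^2L\int_0^t\frac{e^{-(t-u)/(2q\eta)}}{2q\eta}\big(|\Delta z_i(u)|+|\Delta z_j(u)|\big)\,du.$$

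By (S7) and $S_i\ge1/L$,

$$|\Delta F_i|\le|\kappa\,\Delta h_i|+L|(J\Delta y)_i|+\eta L\|\Delta y\|+\frac L{\eta N}\sum_j|\Delta r_{ij}|.$$

On $\mathcal G$, Young's convolution inequality now gives

$$\|\Delta F\|_*\le L(\omega^{-1}+\eta)\|\Delta z\|_*\le\tfrac14\|\Delta z\|_*.$$

**The protocol.** Start from $z^0=0$. Given the public path $z^m$, row $i$ announces a codeword nearest to $F_i[z^m]$ in $L^2(e^{-2\omega t}dt)$. A row without synapses announces a fixed codeword. To obtain $z^{m+1}$, apply $\Pi$ to the vector of codewords and clip its entries to $[-\Lambda,\Lambda]$. Neither operation increases distances. On $\mathcal G\cap\{\theta\ge\tau\}$, equation (S6) gives

$$\|z^{m+1}-z\|_*\le2\|F[z^m]-F[z]\|_*+AN2^{-n}\le\tfrac12\|z^m-z\|_*+AN2^{-n}.$$

After $n$ rounds the error is at most $AN2^{-n}$, and the cost is $N^{0.53+o(1)}$.

Consider two matrices in $\mathcal G\cap\{\theta\ge\tau\}$ with the same transcript. Since $\omega=o(n)$, their paths $z_i$ differ in $L^2[0,\tau]$ by less than any fixed power of $1/N$. The paths are $N^2$-Lipschitz and $\tau\ge N^{-3}$, so the same holds in the uniform norm. It then holds for their paths $y$ as well.

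For each transcript, let $\tilde y$ be the path $y$ of one such matrix, or $\mathbf 1$ if there is none. ∎

### 6. Discrete approximations

By enlarging $T$ slightly, we may assume that it is a dyadic rational. Put $\delta_l=2^{-l}$, with $l$ large enough that $T\in\delta_l\mathbb Z$. Let $[x]_l$ be a nearest point to $x$ in $\delta_l\mathbb Z\cap[-2^l,2^l]$. Then

$$|[x]_l|\le|x|+1,\qquad |[x]_l-x|\le\delta_l(1+x^2). \tag{S16}$$

The approximation of level $l$ starts from $v^l(0)=0$. At each grid time $t\in\delta_l\mathbb Z\cap[0,T]$, the rows announce the entries of

$$g^l(t)=[Jv^l(t)]_l.$$

On $[t,t+\delta_l)$, the path $v^l$ then has the constant slope

$$p^l=-\kappa v^l(t)+Y(g^l(t)).$$

Running all levels up to $l$ is a protocol of cost $Al2^l$.

**Lemma 3.** *For fixed $l$, the first limit in Theorem 1 holds with $Jv^l$ in place of $q\ln f$, and with a centered Gaussian process $H^l$ in place of $H$. Its covariance $K^l$ tends to $K$ uniformly on $[0,T]^2$ as $l\to\infty$.*

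*Proof.* The cost and the entries of $v^l$ are bounded independently of $N$. We use induction over grid times. Suppose that the products $\langle v^l(t)v^l(u)\rangle$ converge in probability to constants $K^l(t,u)$ up to the current time.

Multiply these vectors by a fresh, independent row of $J$. By the Lindeberg central limit theorem, the products are asymptotically jointly Gaussian with covariance $K^l$. Lemma 1(b) transfers this limit to the empirical distribution over the actual rows. Lemma 1(a) gives uniform sub-Gaussian tails, so test functions of exponential growth are allowed.

A centered Gaussian law gives no mass to the jumps of $[\cdot]_l$. Hence $\langle Y(g^l(t))Y(g^l(u))\rangle$ converges to

$$\Gamma^l(t,u)=\frac{\mathbb E\,e^{[H^l(t)]_l+[H^l(u)]_l}}{\mathbb E\,e^{[H^l(t)]_l}\;\mathbb E\,e^{[H^l(u)]_l}}.$$

The induction continues with the following sum over grid times:

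$$K^l(t,u)=\delta_l^2\sum_{t'<t,\;u'<u}(1-\kappa\delta_l)^{(t-t'+u-u')/\delta_l-2}\;\Gamma^l(t',u').$$

As long as the variances are at most $k(T)+1$, equation (S16) and the Gaussian moment formula give $\Gamma^l=e^{K^l}+O(\delta_l)$. The last display is then a Riemann sum for (4).

Let $E_n$ be the largest value of $|K^l-K|$ on the grid in $[0,n\delta_l]^2$. We obtain

$$E_n\le A\delta_l+A\delta_l\sum_{m<n}E_m.$$

Gronwall's inequality gives $E_n\le A\delta_l$, which also preserves the variance bound when $l$ is large. Other times follow by interpolation. ∎

We next refine the step to about $N^{-1/3}$. Put $l_1=\lfloor\frac13\log_2N\rfloor$, and run all levels from a fixed $l_0$ to $l_1$. The cost is below $N^{0.4}$. We call an event *typical* if its probability tends to one when first $N\to\infty$ and then $l_0\to\infty$.

**Lemma 4.** *Fix $\nu\ge4$. Typically, for all $t\le T$,*

$$\|v^{l_1}(t)-v^{l_0}(t)\|\le A\delta_{l_0},\qquad \big\langle e^{\nu|Jv^{l_1}(t)|}\big\rangle\le A,\qquad \|Jp^{l_1}(t)\|_\infty\le A_{l_0}\sqrt{\ln N}.$$

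*The constant $A$ may depend on $\nu$, but not on $l_0$.*

*Proof.* Define

$$\xi_{l,i}=\max_{t\le T}\frac{|(J(p^{l+1}(t)-p^l(t)))_i|}{\|p^{l+1}(t)-p^l(t)\|},\qquad \Xi_i=\sum_{l=l_0}^{l_1-1}\delta_l^{3/4}\,\xi_{l,i},$$

with $0/0=0$. The maximum involves $O(2^l)$ vectors that are public at cost $Al2^l$. By Lemma 1(a), $\xi_{l,i}$ has sub-Gaussian norm at most $A\sqrt{l2^l}$. The sub-Gaussian norm of $\Xi_i$ is therefore at most $A\sum_{l\ge l_0}\sqrt l\,2^{-l/4}$, which tends to zero as $l_0\to\infty$. Typically, then,

$$\langle e^{2\nu T\Xi}\rangle\le2,\qquad \|\Xi\|_\infty\le A\sqrt{\ln N}.$$

Put $Z(t)=|Jv^{l_0}(t)|+T\Xi$. Use Lemma 3 at the grid times of level $l_0$, convexity between those times, and the Cauchy–Schwarz inequality. They show that, typically,

$$\sup_{t\le T}\langle e^{\nu Z(t)}\rangle\le A, \tag{S17}$$

with $A$ independent of $l_0$.

For a grid time $t$ of level $l+1$, let $t'\le t$ be the latest grid time of level $l$. Put $w=v^{l+1}(t)-v^l(t')$. By Lemma 1(c) and a union bound, typically $\|Jw\|_4\le A\|w\|$ for all these $O(N^{1/3})$ vectors.

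On these events, and for large $l_0$, we claim that

$$\|p^{l+1}(t)-p^l(t)\|\le A\delta_l\le\delta_l^{3/4}. \tag{S18}$$

We use induction on $l$ and, for each $l$, on $t$. The earlier instances of (S18) imply the entrywise bounds

$$|Jv^{l+1}(t)|\le Z(t),\qquad |Jv^l(u)|\le Z(u)\quad(u\le T).$$

Apply (S1) with the envelope $1+\max(Z(t),Z(t'))$, and use (S16), (S17) and Hölder's inequality. This gives

$$\|p^{l+1}(t)-p^l(t)\|\le A(\|w\|+\|Jw\|_4+\delta_l)\le A(\|w\|+\delta_l).$$

The first part of (S1) gives $\|Y(g^l)\|\le A$, and hence $\|p^l\|\le A$. Thus

$$\|w\|\le A\delta_l+\int_0^t\|p^{l+1}-p^l\|\,du.$$

Gronwall's inequality proves the first bound in (S18), with a constant independent of $l$ and $l_0$. The second bound holds once $l_0$ is large. This closes the induction.

Integrating (S18) and summing over $l$ gives the first assertion of the lemma. The second follows from $|Jv^{l_1}|\le Z$. The third follows from $|Jp^{l_1}|\le|Jp^{l_0}|+\Xi$ and Lemma 1(a) at level $l_0$. ∎

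### 7. Comparison with the learning trajectory

We now prove Theorem 1. Write $\delta=\delta_{l_1}$, which is of order $N^{-1/3}$, and put $\hat y(t)=Y(g^{l_1}(t))$ at grid times. We work on $\mathcal G$ and on the event of Lemma 4. There no clipping occurs at level $l_1$, and

$$\|g^{l_1}-Jv^{l_1}\|_\infty\le\delta,\qquad \|\hat y\|_\infty\le L,\qquad \|\hat y\|_4\le A.$$

Let $\tau$ range over $T$ and the positive multiples of $N^{-3}$ below $T$. For each $\tau$, run the protocol of Section 6 and then that of Lemma 2. The total cost is below $N^{0.55}$. Define $\tilde v$ from $\tilde y$ by (S9). The following vectors are public:

$$w(t)=\tilde v(t)-v^{l_1}(t)\quad(t\in\delta\mathbb Z\cap[0,\tau]),\qquad w'=\dot{\tilde v}(\tau)-p^{l_1}(\tau).$$

Over all $\tau$ there are $O(N^4)$ such vectors. Apply Lemma 1(a), and Lemma 1(d) with $d=\min(\hat y(t)^2,N^{0.1})$. By a union bound, typically all of them satisfy

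$$\|Jw(t)\|_\infty\le N^{0.28}\|w(t)\|,\qquad \|Jw'\|_\infty\le N^{0.28}\|w'\|,\qquad \|\hat y(t)\,Jw(t)\|\le A\|w(t)\|. \tag{S19}$$

Suppose that $\tau\le\theta$. The function $Y$ is unchanged when a constant is added to its argument. At grid times, (S10) and Lemma 2 therefore give

$$y(t)=Y\big(g^{l_1}(t)+Jw(t)+\zeta(t)\big),\qquad\|\zeta(t)\|_\infty\le2\delta.$$

As long as $\|w(t)\|\le N^{-0.3}$, equation (S19) gives $\|Jw(t)+\zeta(t)\|_\infty\le1$. By (S2) and (S19),

$$\|y(t)-\hat y(t)\|\le A(\|w(t)\|+\delta).$$

Together with the second bound in (S10), this yields

$$\|\dot{\tilde v}(u)-p^{l_1}(u)\|\le A\|w(t)\|+L\delta\qquad(t\le u<t+\delta,\ u\le\tau).$$

Since $w(0)=0$, Gronwall's inequality gives $\|w(t)\|\le L\delta<N^{-0.3}$ at every step. The assumption on $w(t)$ therefore persists up to $\tau$, and $\|w'\|\le L\delta$.

By (S19), $\|Jw'\|_\infty=o(1)$. Lemmas 2 and 4 and equation (S10) now give

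$$\|z(\tau)\|_\infty\le A_{l_0}\sqrt{\ln N}.$$

This holds for every chosen $\tau\le\theta$, and at time zero by (S8). Since $z$ is $N^2$-Lipschitz,

$$\|z(\theta)\|_\infty\le A_{l_0}\sqrt{\ln N}+N^{-1}<\Lambda.$$

Hence $\theta=T$, and the solution exists on $[0,T]$.

Now take $\tau=T$. At grid times $\|Jw(t)\|_\infty=o(1)$. Between them, $h$ and $Jv^{l_1}$ change by at most $\Lambda\delta$ in each entry. By (S4) and (S10),

$$\sup_{t\le T}\|q\ln f(t)-\Pi Jv^{l_1}(t)\|_\infty=o(1).$$

Lemma 3 gives $\langle Jv^{l_0}(t)\rangle\to0$ in probability. By Lemma 4 and $\|J\|\le A$, typically

$$\|q\ln f(t)-Jv^{l_0}(t)\|\le A\delta_{l_0},\qquad \big\langle e^{\nu|q\ln f(t)|}\big\rangle\le A\qquad(t\le T).$$

Let $N\to\infty$ and then $l_0\to\infty$. Lemma 3 gives the first limit in Theorem 1 for bounded Lipschitz $\Psi$. Since $\nu$ is arbitrary, truncation extends it to continuous $\Psi$ of exponential growth.

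Finally, (S4) and admissibility give

$$\ln W_{ij}=\ln f_i+c\ln f_j+O(\eta\Lambda)$$

uniformly over existing synapses and $t\le T$. On $\mathcal G$, equation (S3) shows that all complex vectors $x,x'$ with entries of modulus one satisfy

$$\frac1{sN^2}\sum_{i,j}C_{ij}x_ix_j'=\langle x\rangle\langle x'\rangle+O(\eta).$$

Take $x=e^{\mathrm i\chi\ln f}$ and $x'=e^{\mathrm i\chi c\ln f}$ for real $\chi$. The empirical characteristic function of the log-weights then converges to $\exp[-\chi^2(1+c^2)k(t)/(2q^2)]$. This proves (5) and completes the proof of Theorem 1. ∎
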